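\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cn}{\mathcal{C}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Worst-case complexity of fixed-point inversion of the generalized Fisher transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The generalized Fisher transformation of an $n\times n$ correlation matrix is commonly inverted by a fixed-point iteration, which converges globally and has a known local rate. We show that the local rate does not control its running time. For condition numbers at most $\kappa$, $\kappa\geq e^{4}$, we determine up to powers of $\log(n\kappa)$ the worst-case number of iterations needed, from the standard zero start, to bring the maximum-norm residual below a fixed tolerance. Up to such factors, the number is $e^{\sqrt{\log n}}$ when $\kappa=n$, and it reaches $\sqrt{\kappa}$ in a dimension quasi-polynomial in $\kappa$. The lower bound persists when the local convergence factor is below any prescribed positive constant. In exact arithmetic, the hybrid algorithm GFT-FP+N also needs $e^{\sqrt{\log n}}$ eigendecompositions, up to logarithmic factors, on some matrices with $\log\kappa$ polylogarithmic in $n$, because its underflow rule can suppress its Newton steps. Omitting some coordinate updates of the fixed point, selected by one sort, reduces the worst-case count at tolerance $\epsilon$ to $O\{\log\kappa\,\log(\epsilon^{-1}n\log\kappa)\}$.
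\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Cn$ be the set of non-singular $n\times n$ correlation matrices. A matrix $C\in\Cn$ is determined by the below-diagonal elements of $\log C$, which form its generalized Fisher transformation \citep{AH21}. Write $A[x]$ for the symmetric matrix with these off-diagonal elements and with diagonal $x$. To recover $C$ one must find the vector $x^{\ast}$ at which $e^{A[x]}$ has unit diagonal. The standard method, GFT-FP, is
\begin{equation}\label{eq:fp}
x_0=0,\qquad x_{k+1}=x_k-\ell(x_k),\qquad \ell(x)=\log\diag(e^{A[x]}).
\end{equation}

\citet{AH26} studied \eqref{eq:fp} through the strictly convex function $f(x)=\tr e^{A[x]}-\one'x$, a special case of the formulation of \citet{Z25}. They proved that each step lowers $f$, deduced global convergence without a rate, and bounded the local convergence factor by $1-\lambda_{\min}(C)$. The local factor predicted the iteration counts in their experiments well. They also proposed GFT-FP+N, which combines \eqref{eq:fp} with Newton steps, and reported that a companion manuscript sharpens their Hessian bounds in terms of the spectral spread of $e^{A[x]}$. Such bounds refer to the current iterate, whose spread may far exceed that of the solution.

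\citet{L23} used the same iteration, under the name noncommutative matrix scaling, for the entropically regularized Max-Cut relaxation. \citet{CL25} obtained dimension-free rates for a different method on that problem, with the residual averaged over coordinates, and \citet{GJW24} bounded the local rate of the related quantum iterative scaling. For the commutative counterpart, Sinkhorn scaling, the local rate is essentially global: by \citet[Theorem~1.1]{He26}, $O[\{R+\log(n/\epsilon)\}/g]$ iterations suffice, where $1-g$ is the local factor and $R$ is the initial maximum-norm distance to the solution. \citet{P26} lists a uniform bound on the dual iterates among the ingredients needed to extend rates for Sinkhorn scaling to noncommutative problems.

We show that no guarantee of the Sinkhorn type holds for \eqref{eq:fp}, and we find the bound that replaces it. Theorem~\ref{thm:main} gives the worst-case count at a fixed maximum-norm tolerance, up to logarithmic factors, jointly in the dimension and the condition number. The lower bound comes from explicit matrices (Theorem~\ref{thm:slow}) whose local factor and initial distance are both below any given $\eta>0$. A bound of the Sinkhorn type would allow $O(\log n)$ steps for them. Instead, with $\cond(C)\leq n$, some coordinates move away from the solution for $e^{(1-o(1))\sqrt{\log n}}$ consecutive steps.

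The examples combine two effects. A coordinate lying $R$ below its solution value typically has a diagonal element of order $R^{-2}$ rather than $e^{-R}$, so it returns by only about $2\log R$ per step. Moreover, while a group of coordinates is displaced it can spoil a cancellation that holds at the solution, and thereby push a smaller group down. Each group then stays displaced longer than the preceding one. The matching upper bound rests on a global error bound (Proposition~\ref{prop:error}) that limits how many coordinates can be pushed in this way.

Section~\ref{sec:algorithms} draws two consequences. The examples can be extended so that the underflow rule of GFT-FP+N confines it to fixed-point steps throughout the slow phase. On the other hand, a parameter-free change to \eqref{eq:fp} removes the slow phase altogether.

\section{The worst-case iteration count}\label{sec:count}

Throughout, $n\geq2$, $\Delta\geq4$, $\kappa=e^{\Delta}$, $L=\log(n\kappa)$ and $0<\epsilon\leq1$. Arithmetic is exact, $c_1,c_2,\ldots$ are positive absolute constants, unqualified norms are Euclidean or spectral, and vector inequalities are elementwise. Let $N(n,\kappa,\epsilon)$ be the supremum, over $C\in\Cn$ with $\cond(C)\leq\kappa$, of the first $k$ at which \eqref{eq:fp} gives $\|\diag(e^{A[x_k]})-\one\|_{\infty}\leq\epsilon$. This is the stopping rule of \citet{AH26}.

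The function
\[
\psi(p)=\int_0^{\Delta}e^{-s/p}ds=p(1-e^{-\Delta/p}),\qquad\psi(0)=0,
\]
increases from $0$ to $\Delta$ on $[0,\infty)$. For $0\leq\sigma<\Delta/2$ put $p(\sigma)=\psi^{-1}(2\sigma)$ and $G(\sigma)=\int_0^{\sigma}p(s)ds$. As $\sigma\uparrow\Delta/2$ we have $p(\sigma)\sim\Delta^2/\{2(\Delta-2\sigma)\}$, so $G$ increases to infinity. Define $\tau=\tau(n,\kappa)$ by
\[
G(\tau)=\log n .
\]
Since $p\Delta/(p+\Delta)\leq\psi(p)\leq p$,
\begin{equation}\label{eq:p}
2\sigma\leq p(\sigma)\leq\frac{2\sigma}{1-2\sigma/\Delta}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $n\geq2$, $\kappa=e^{\Delta}\geq e^4$ and $0<\epsilon\leq1$,
\[
c_1\Delta^{-6}e^{\tau}-1\ \leq\ N(n,\kappa,\epsilon)\ \leq\ c_2\{L^{4}e^{\tau}+\Delta\log(1/\epsilon)\}.
\]
\end{theorem}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:slow}.

\begin{corollary}\label{cor:regimes}
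The exponent satisfies
\begin{equation}\label{eq:tau}
\{(\log n)^{-1/2}+2/\Delta\}^{-1}\leq\tau\leq\min\{\sqrt{\log n},\,\Delta/2\}.
\end{equation}
For fixed $\epsilon$,
\begin{itemize}
\item[(i)] if $\kappa=n$, then $\log N=\sqrt{\log n}+O(\log\log n)$;
\item[(ii)] if $n=\lceil\exp(\Delta^2\log\Delta)\rceil$, then $\log N=\frac12\log\kappa+O(\log\log\kappa)$.
\end{itemize}
\end{corollary}

\begin{proof}
Integrating \eqref{eq:p} gives $\tau^2\leq\log n\leq\tau^2/(1-2\tau/\Delta)^2$, which with $\tau<\Delta/2$ is \eqref{eq:tau}. For $\kappa=n$ it follows that $0\leq\sqrt{\log n}-\tau\leq2$. Replacing the numerator $2\sigma$ in \eqref{eq:p} by $\Delta$ gives $\log n\leq-\frac12\Delta^2\log(1-2\tau/\Delta)$, so in case (ii) $\tau\geq\frac12\Delta(1-\Delta^{-2})$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Global error bounds}\label{sec:error}

Fix $C\in\Cn$ with $\cond(C)\leq\kappa$ and let $A^{\ast}=\log C$. With $v(t)=e^t-1-t$, associate with each $x$ the quantities
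\[
u=x-x^{\ast},\quad E=e^{A[x]},\quad d=\diag(E),\quad F=f(x)-f(x^{\ast}),\quad V=\sum_iv(\ell_i).
\]
Their values at $x_k$ carry a first subscript $k$.

We start with facts from \citet{AH26}. The gradient of $f$ is $d-\one$. The Golden--Thompson inequality, $\tr e^{X+Y}\leq\tr(e^Xe^Y)$ for symmetric $X,Y$, gives $\tr e^{A[x-s]}\leq\sum_id_ie^{-s_i}$ for $s\in\R^n$, that is,
\begin{equation}\label{eq:gt}
f(x-s)\leq f(x)-\sum_i\{d_i(1-e^{-s_i})-s_i\}.
\end{equation}
Taking $s=\ell$ shows that $V\leq F$, $F_{k+1}\leq F_k-V_k$ and $\tr E_{k+1}\leq n$. Jensen's inequality gives $x\leq\ell(x)$, so $x^{\ast}\leq0$ and $x_k\leq0$.

The spectrum of $A^{\ast}$ lies in an interval of length $\Delta$ containing zero, and $x^{\ast}_i\geq\lambda_{\min}(A^{\ast})\geq-\Delta$. Hence
\begin{equation}\label{eq:cap}
x\leq0\quad\Longrightarrow\quad u\leq-\lambda_{\min}(A^{\ast})\one,\quad A[x]\preceq\Delta I,\quad\ell\leq\Delta\one .
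\end{equation}
In particular $f(x_1)\leq n+n\Delta$. Since $f(x^{\ast})\geq n$, we get $F_1\leq n\Delta\leq e^L$.

Three scalar inequalities will be used. For $r\geq0$,
\begin{equation}\label{eq:scalar}
\begin{gathered}
t^2\leq(2+r)v(t)\quad(t\geq-r),\qquad te^t-e^t+1\leq(1+r)v(t)\quad(t\leq r),\\
(e^{t/2}-1)^2\leq v(t)\quad(t\in\R).
\end{gathered}
\end{equation}
The first is clear for $t\geq0$; for $t=-s<0$, note that $(2+s)v(-s)-s^2=(2+s)e^{-s}-2+s$ increases from zero. In the second, $te^t-e^t+1$ and $v(t)$ vanish at zero and their derivatives have ratio $t/(1-e^{-t})\in(0,1+r]$. In the third, the difference of the two sides is $2v(t/2)$.

\begin{proposition}\label{prop:error}
Let $x\leq0$ and $y_i=d_iu_i^2/(9\Delta^2)$. Then
\begin{itemize}
\item[(i)] $\sum_iy_i\leq V$, and $y_i\leq\kappa$ for every $i$;
\item[(ii)] $F\leq9RV+\sum_{i:\,u_i<-R}|u_i|$ for every $R\geq\Delta$;
\item[(iii)] $F\leq2$ implies $\|u\|_{\infty}\leq2\Delta$, and $F\leq\epsilon^2/9$ implies $\|d-\one\|_{\infty}\leq\epsilon$.
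\end{itemize}
\end{proposition}

\begin{proof}
For $X,Y\succ0$ let $S(X,Y)=\tr(X\log X-X\log Y-X+Y)$. Let $\alpha_k$ and $\beta_l$ be the eigenvalues of $\log X$ and $\log Y$, and $w_{kl}$ the squared inner products of the corresponding orthonormal eigenvectors. Expanding in both bases, as in \citet{NS09}, gives
\begin{align*}
S(X,Y)&=\sum_{k,l}w_{kl}e^{\alpha_k}v(\beta_l-\alpha_k)\geq0,\\
\tr\{X(\log X-\log Y)^2\}&=\sum_{k,l}w_{kl}e^{\alpha_k}(\beta_l-\alpha_k)^2 .
\end{align*}
Apply the first inequality of \eqref{eq:scalar} with $(X,Y)=(E,C)$, where $\alpha_k-\beta_l\leq2\Delta$, and with $(X,Y)=(C,E)$, where $\alpha_k-\beta_l\leq\Delta+\|u\|_{\infty}$ and $S(C,E)=F$. This yields
\begin{equation}\label{eq:two}
\sum_id_iu_i^2\leq(2+2\Delta)S(E,C),\qquad\|u\|^2\leq(2+\Delta+\|u\|_{\infty})F .
\end{equation}

(i) Let $D=\diag(d)$ and $X=D^{1/2}CD^{1/2}$. The matrices $X$ and $E$ have the same diagonal and $\log E-\log C$ is diagonal, so $S(E,C)=S(X,C)-S(X,E)\leq S(X,C)$. The Lieb--Thirring inequality \citep[see][]{A90} states that $\tr(D^{1/2}CD^{1/2})^r\leq\tr(D^rC^r)$ for real $r\geq1$, with equality at $r=1$. Differentiating there \citep[cf.][]{HP93} gives $\tr(X\log X)\leq\sum_id_i\ell_i+\tr(DCA^{\ast})$. Therefore
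\[
S(X,C)\leq\sum_i(d_i\ell_i-d_i+1)+\tr(DCA^{\ast})-\tr(XA^{\ast}).
\]
The sum is at most $(1+\Delta)V$ by \eqref{eq:cap} and \eqref{eq:scalar}. Write $A^{\ast}=Q\diag(\beta)Q'$ and $W=Q'(D^{1/2}-I)Q$. The difference of the traces equals
\[
\sum_{k\neq l}W_{kl}^2e^{\beta_k}(\beta_k-\beta_l)\leq\Delta\tr\{C(D^{1/2}-I)^2\}=\Delta\sum_i(d_i^{1/2}-1)^2\leq\Delta V .
\]
Thus $\sum_id_iu_i^2\leq(2+2\Delta)(1+2\Delta)V\leq9\Delta^2V$. For the second claim, \eqref{eq:cap} gives
\[
d_i^{1/2}|u_i|=\|E^{1/2}(A[x]-A^{\ast})e_i\|\leq\|E^{1/2}A[x]\|+\|E^{1/2}\|\,\|A^{\ast}\|\leq2\Delta\kappa^{1/2}.
\]

(ii) By convexity, $F\leq\sum_iu_i(d_i-1)$. If $\ell_i\geq-1$, then $v(-\ell_i)\leq\ell_i^2\leq3v(\ell_i)$, so $(d_i-1)^2/d_i=v(\ell_i)+v(-\ell_i)\leq4v(\ell_i)$. By (i) and the Cauchy--Schwarz inequality, these indices contribute at most $6\Delta V$. Every other index has $v(\ell_i)>1/3$, so there are at most $3V$ of them, and each contributes at most $\max(0,-u_i)$.

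(iii) The first claim follows from the second inequality of \eqref{eq:two}, and the second from $(d_i^{1/2}-1)^2\leq V\leq F$.
\end{proof}

\section{The upper bound}\label{sec:upper}

By Proposition~\ref{prop:error}(ii), progress can be slow only if coordinates far below their solution values account for much of $F$. By part (i), such coordinates can have been pushed down only when $F$ was much larger. The next lemma turns this into a guarantee of fast progress after any period of slow progress. Let $k_0=\lceil10^3L^3\rceil$.

\begin{lemma}\label{lem:progress}
Suppose that $k\geq k_0$, $F_k\geq1$ and
\begin{equation}\label{eq:history}
\frac{1}{k-1}\sum_{t=1}^{k-1}\min\{\Delta,\log(F_t/F_k)\}\leq2\log(k/k_0)+2 .
\end{equation}
Then $F_{k+1}\leq(1-L/k)F_k$.
\end{lemma}

\begin{proof}
Put $R=k/(18L)\geq4\Delta$ and $Y_i=\sum_{t=1}^{k-1}y_{t,i}F_k/F_t$. Since $V_t/F_t\leq\log(F_t/F_{t+1})$, Proposition~\ref{prop:error}(i) gives
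\[
\sum_iY_i\leq F_k\log(F_1/F_k)\leq LF_k .
\]

Consider an index with $u_{k,i}<-R$. Let $s$ be the smallest integer such that $u_{t,i}\leq-R/2$ for all $s\leq t\leq k$, and let $r=k-s$. We have $s\geq1$ because $u_{0,i}\geq0$, and $u_{s,i}\geq-R/2-\Delta\geq-3R/4$ by \eqref{eq:cap}. Hence
\begin{equation}\label{eq:excursion}
R/4\leq\sum_{t=s}^{k-1}\ell_{t,i}\leq r\Delta,\qquad|u_{k,i}|\leq3R/4+r\Delta\leq4r\Delta .
\end{equation}
For $s\leq t<k$, the definition of $y_{t,i}$ and the bound $y_{t,i}\leq\kappa$ give
\[
e^{\ell_{t,i}}\{R/(6\Delta)\}^2\leq y_{t,i}\leq(1+y_{t,i}F_k/F_t)\min(\kappa,F_t/F_k).
\]
Take logarithms and average over these $t$. The average of $\ell_{t,i}$ is positive by \eqref{eq:excursion}. The summands in \eqref{eq:history} are nonincreasing in $t$, so the average of the last $r$ of them obeys the same bound. By concavity of the logarithm,
\[
2\log\{R/(6\Delta)\}\leq\log(1+Y_i/r)+2\log(k/k_0)+2 .
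\]
It follows that $1+Y_i/r\geq\{k_0/(108eL^2)\}^2\geq11L^2$. So $Y_i\geq8L^2r$, and $|u_{k,i}|\leq Y_i/(2L)$ by \eqref{eq:excursion}.

Summing over such indices in Proposition~\ref{prop:error}(ii) gives $F_k\leq9RV_k+F_k/2$, that is, $V_k\geq LF_k/k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $q(s)$ equal $0$ for $s\leq0$, $\min\{L,p(s)\}$ for $0<s<\Delta/2$, and $L$ for $s\geq\Delta/2$. Then $q$ is nondecreasing and $\psi\{q(s)\}\leq2s$ for $s\geq0$. Define
\[
\bar F_k=n\Delta\exp\Big\{-\int_0^{\log(k/k_0)}q(s)ds\Big\},
\]
and let $K$ be the first index with $\bar F_K<2$. We show by induction that $F_k\leq\bar F_k$ for $1\leq k\leq K$.

This holds for $k\leq k_0$. Suppose it holds up to $k$, where $k_0\leq k<K$. Since $q\leq L$, we have $\bar F_{k+1}\geq(1-L/k)\bar F_k\geq\bar F_k/2$, so we may assume $F_k>\bar F_k/2\geq1$. With $q_k=q\{\log(k/k_0)\}$, this gives $F_t/F_k\leq2(k/t)^{q_k}$ for $1\leq t<k$. The left side of \eqref{eq:history} is then at most
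\[
\log2+\frac{k}{k-1}\int_0^1\min\{\Delta,q_k\log(1/r)\}dr=\log2+\frac{k}{k-1}\psi(q_k)\leq2\log(k/k_0)+2 .
\]
Lemma~\ref{lem:progress} completes the induction.

Either $q=p$ on $[0,\tau]$ or $q=L$ on $[\tau,\tau+1]$, so $\int_0^{\tau+1}q\geq\log n$. Also $q(s)\geq2$ for $s\geq1$, by \eqref{eq:p}. Hence $K\leq k_0e^{\tau+1}\Delta^{1/2}+1$. From step $K$ onward $F_k\leq2$, and parts (iii) and (ii) of Proposition~\ref{prop:error} give $F_k\leq18\Delta V_k$. After a further $\lceil18\Delta\log(18/\epsilon^2)\rceil$ steps, $F_k\leq\epsilon^2/9$ and the stopping rule is met.
\end{proof}

\section{A family of slow examples}\label{sec:slow}

\begin{theorem}\label{thm:slow}
For all $n\geq2$, $\kappa=e^{\Delta}\geq e^4$ and $0<\eta\leq1/4$, there are a matrix $C\in\Cn$ with $\cond(C)\leq\kappa$ and $\lambda_{\min}(C)\geq e^{-\eta}$, and an index $i$, such that the iterates \eqref{eq:fp} satisfy
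\[
\ell_{t,i}\geq1\qquad\text{whenever}\qquad1\leq t+1\leq c_3\eta^6\Delta^{-6}e^{\tau}.
\]
\end{theorem}

At these steps the residual is at least $e-1$, so $\eta=1/4$ gives the lower bound in Theorem~\ref{thm:main}. For these matrices the local factor is at most $1-\lambda_{\min}(C)\leq\eta$ and $\|x_0-x^{\ast}\|_{\infty}\leq\eta$, yet $u_{k,i}\leq\eta-k$ throughout the stated period.

The construction uses two small matrices. For $\lambda\geq2$ let $\theta=\arcsin\lambda^{-1/2}$, $\phi=(\cos\theta,\sin\theta,0)'$ and $\chi=(-\sin\theta,\cos\theta,0)'$, and put
\[
B_0=\begin{pmatrix}0&\eta\\ \eta&0\end{pmatrix},\qquad B_{\lambda}=\lambda\phi\phi'+\eta(\chi e_3'+e_3\chi').
\]
The eigenvalues of $B_{\lambda}$ are $\lambda$ and $\pm\eta$. Its leading eigenvector has no third component, so $(e^{B_\lambda})_{33}=(e^{B_0})_{22}=\cosh\eta$. Changing the second diagonal element of $B_\lambda$ destroys this cancellation.

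\begin{lemma}\label{lem:blocks}
Let $a,b\leq1/2$ and $\delta=\min(1,|a|)$. Then
\[
\big(e^{B_0+\diag(0,b)}\big)_{22}\geq\frac{\eta^2}{(1+|b|)^2},\qquad
\big(e^{B_{\lambda}+\diag(0,a,b)}\big)_{33}\geq\frac{e^{\lambda-1}\eta^2\delta^2}{256\lambda^5(1+|b|)^2}.
\]
\end{lemma}

\begin{proof}
In each case we retain only the term of the spectral expansion that belongs to the largest eigenvalue $\mu$, with unit eigenvector $\xi$. In the first case $0\leq\mu\leq3/4$, and $\xi$ is proportional to $(\mu-b,\eta)'$, a vector of length at most $1+|b|$.

In the second case $\lambda-1=(B_\lambda)_{11}\leq\mu\leq\lambda+1$. Multiplying the eigenvector equation by $e_3'$ and by $\chi'$ gives
\[
\eta\,\chi'\xi=(\mu-b)\xi_3,\qquad\eta\xi_3+a\xi_2\cos\theta=\mu\,\chi'\xi .
\]
Let $\rho=2\lambda(1+|b|)|\xi_3|/\eta$, so that $|\xi_3|\leq\rho$. The first equation gives $|\chi'\xi|\leq\rho$, and the second gives $\delta|\xi_2|\leq\sqrt2(\lambda+2)\rho\leq3\lambda\rho$. Since $|\xi_1|\sin\theta\leq|\chi'\xi|+|\xi_2|$, also $\delta|\xi_1|\leq4\lambda^{3/2}\rho$. Thus $\delta\leq\delta\sum_i|\xi_i|\leq8\lambda^{3/2}\rho$, which is the required lower bound on $|\xi_3|$.
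\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
\emph{The matrix.} Let $h=\log2$ and $w=\lfloor(\Delta-3)/h\rfloor\geq1$. Let $M\geq512$ be the power of two in $[32w/\eta^2,64w/\eta^2)$, and let $J$ be the largest integer with $2^{J+1}M^2\leq n$. If $J<1$, then $\tau\leq\{\log(4M^2)\}^{1/2}\leq\log M$. The assertion is then empty for small $c_3$, and $C=I$ will do. Assume $J\geq1$.

Form groups of coordinates $0,1,\ldots,J$ with sizes
\[
n_0=2^JM^2,\qquad n_j=2^{J-j}M\quad(1\leq j\leq J).
\]
Then $\sum_{j\geq1}n_j<n_0/M$ and $2n_0\leq n<4n_0$. On the coordinates left over, $A^{\ast}$ is zero and the iterates remain zero. In each group take the orthonormal basis given by a normalized Sylvester--Hadamard matrix, and call its vectors modes. In the basis of modes, let $A^{\ast}$ be the direct sum of the following blocks:
\begin{itemize}
\item[(a)] for $1\leq j\leq J$, $n_j/4$ copies of $B_0$, each on one mode from each of the groups $0,j$;
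\item[(b)] for $1\leq i<j\leq J$ with $j-i\leq w$, $n_j/M$ copies of $B_{\lambda}$ with $\lambda=2+(j-i)h$, each on one mode from each of the groups $0,i,j$, in that order;
\item[(c)] a scalar $\log\mu_j$ on every remaining mode of group $j$, for $0\leq j\leq J$.
\end{itemize}
No block has two modes from one group, and a mode of group $j$ has elements $\pm n_j^{-1/2}$. Hence, for any matrix with this block pattern, each diagonal element in group $j$ in the original coordinates equals the average of the diagonal elements over the modes of that group. We choose $\mu_j$ so that this average is one for $e^{A^{\ast}}$. The exponentials of the blocks in (a) and (b) have diagonal elements at least one, so $\mu_j\leq1$.

We check that there are enough modes and bound $\mu_j$ from below. For $j\geq1$, the blocks in (a) and (b) use at most $n_j/4+(w+1)n_j/M\leq n_j/2$ modes of group $j$. A mode in the last position of a block has diagonal element $\cosh\eta\leq1+\eta^2$. The blocks $B$ in which group $j$ has the middle position satisfy $\sum\|e^B\|\leq8wn_j/M\leq\eta^2n_j/4$. The total excess over one is therefore at most $\eta^2n_j$, and $\mu_j\geq1-2\eta^2\geq e^{-\eta}$. For group $0$, summing over all blocks in (a) and (b) gives
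\begin{equation}\label{eq:load}
\sum_B\|e^B\|\leq\sum_{j\geq1}n_j(e^{\eta}+\eta^2)/4\leq n_0/M .
\end{equation}
So at most $n_0/M$ of its modes are used, and $\mu_0\geq1-1/M\geq e^{-2/M}\geq e^{-\eta}$. Thus $C=e^{A^{\ast}}$ belongs to $\Cn$, and the spectrum of $A^{\ast}$ lies in $[-\eta,\Delta-1]$.

\emph{The dynamics.} Adding a diagonal matrix that is constant on groups preserves the block pattern. Since $u_0=-x^{\ast}$ is constant on groups, so are all $u_t$, $d_t$ and $\ell_t$, and from now on their second subscript denotes a group. By \eqref{eq:cap}, $-t\Delta\leq u_{t,j}\leq\eta$. By \eqref{eq:load}, $d_{t,0}\leq e^{u_{t,0}}+e^{\eta}/M$, so $u_{t,0}\geq-\eta$ implies $u_{t+1,0}\geq-\log(1+e^{2\eta}/M)\geq-\eta$. Hence $|u_{t,0}|\leq\eta$ for all $t$.

Factor $e^{u_{t,0}}$ out of each block of $E_t$ and apply Lemma~\ref{lem:blocks} with $a=u_{t,i}-u_{t,0}$ and $b=u_{t,j}-u_{t,0}$, noting that $1+|b|\leq(t+1)\Delta$. With $\delta_{t,i}=\min(1,|u_{t,i}-u_{t,0}|)$ and $P=256M\Delta^7/\eta^2$, we obtain
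\begin{equation}\label{eq:feed}
d_{t,j}\geq\frac{\max(1,\,2^{j-i}\delta_{t,i}^2)}{P(t+1)^2}\qquad(1\leq i,j\leq J,\ j-i\leq w).
\end{equation}
The first term of the maximum comes from (a). The second matters only for $i<j$ and comes from (b).

Call group $i\geq1$ displaced at time $t$ if $\delta_{t,i}\geq\eta^2/16$. All these groups are displaced at time zero. Indeed, $u_{0,0}\leq-\log\mu_0\leq\eta^2/16$, whereas $u_0$ is the diagonal of $C-I-A^{\ast}\succeq0$, so that the blocks in (a) alone give $u_{0,i}\geq(\cosh\eta-1)/4\geq\eta^2/8$. Let $r_{t,j}$ count the displaced groups in $I_j=\{i\geq1:j-w\leq i<j\}$. Using the one with the smallest index in \eqref{eq:feed}, or $i=j$ if there is none,
\begin{equation}\label{eq:drive}
\ell_{t,j}\geq hr_{t,j}-2\log(t+1)-\nu,\qquad\nu=\log(256P/\eta^4).
\end{equation}

\emph{The duration of displacement.} Define
\[
\sigma_j=G^{-1}\{(j-1)h\},\qquad\beta=\log\Delta+(\nu+7)/2,\qquad T_j=e^{\sigma_j-\beta}.
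\]
We prove by induction on $j$ that group $j$ is displaced at all times $0\leq t<T_j$. If $T_j\leq1$, as for $j=1$, this has just been shown. Otherwise put $\bar\sigma=\sigma_j-\log\Delta>0$ and $\bar p=p(\bar\sigma)$, and let $1\leq r\leq w$. If $rh\leq G(\sigma_j)-G(\bar\sigma)$, then $j-r\geq1$ and $\sigma_{j-r}\geq\bar\sigma$, so $T_{j-r}/T_j\geq e^{-rh/\bar p}$ because $p$ is increasing. If not, then $rh\geq\bar p\log\Delta$ and $e^{-rh/\bar p}\leq1/\Delta$. Comparing the sum below with the integral over $[h,(w+1)h]\subset[0,\Delta]$, we find
\begin{align*}
h\sum_{i\in I_j}\frac{T_i}{T_j}&\geq h\sum_{r=1}^w\big(e^{-rh/\bar p}-\Delta^{-1}\big)\geq\psi(\bar p)-(\Delta-wh)-1\\
&\geq2\bar\sigma-5=2\log T_j+\nu+2 .
\end{align*}
Let $1\leq k<T_j$. By the induction hypothesis, each group $i\in I_j$ is displaced at no fewer than $\min(k,T_i)\geq kT_i/T_j$ of the times $t<k$. Summing \eqref{eq:drive} therefore gives $\sum_{t<k}\ell_{t,j}\geq2k$. Thus $u_{k,j}\leq\eta-2k$, and group $j$ is displaced at time $k$.

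\emph{The last group.} Suppose $1\leq t+1\leq T_J/e$, so that $\sigma_J>1$. Every group with $\sigma_i\geq\sigma_J-1$ is displaced at time $t$. By \eqref{eq:p}, $G(\sigma_J)-G(\sigma_J-1)\geq2\sigma_J-2$, so this includes $i=J-r$ whenever $rh\leq2\sigma_J-2$. Since also $wh\geq\Delta-4\geq2\sigma_J-4$, we have $hr_{t,J}\geq2\sigma_J-4$. Now \eqref{eq:drive} gives
\[
\ell_{t,J}\geq2\sigma_J-4-2(\sigma_J-\beta-1)-\nu=2\log\Delta+5>1 .
\]
Finally, \eqref{eq:p} and the definition of $J$ give $(\tau-\sigma_J)^2\leq G(\tau)-G(\sigma_J)\leq\log(8M^2)\leq(\log M)^2$. Hence $T_J/e\geq e^{\tau}/(Me^{\beta+1})$, and $Me^{\beta}=O(M^{3/2}\Delta^{9/2}\eta^{-3})=O(\Delta^6\eta^{-6})$.
\end{proof}

\section{Consequences for two algorithms}\label{sec:algorithms}

\subsection{The hybrid algorithm}

Only the first two steps of GFT-FP+N \citep[Section~4]{AH26} matter here. The algorithm starts at zero. Each iteration computes an eigendecomposition and subtracts $s(x)=\log(\tr E/n)$ from every element of $x$ and of $\ell$. If some element of $\ell$ is then below $-700$, it takes a fixed-point step and begins the next iteration. Only otherwise does it test for convergence and attempt a Newton step. The subtraction leaves $x-\ell(x)$ unchanged.

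\begin{theorem}\label{thm:hybrid}
For all sufficiently large $n$ there is a matrix $C\in\Cn$ with $\log\cond(C)\leq(\log n)^{c_4}$ on which GFT-FP+N, run in exact arithmetic without an iteration cap, computes at least $c_5(\log n)^{-6}e^{\sqrt{\log n}}$ eigendecompositions.
\end{theorem}

\begin{proof}
It suffices to give an example of dimension $n+3$. Its first diagonal block is the matrix of Section~\ref{sec:slow} with $\Delta=\log n$ and $\eta=1/4$, and our notation refers to the iterates \eqref{eq:fp} on this block. Here $w\geq J$, so \eqref{eq:feed} holds for all $1\leq i,j\leq J$. Put $T=\lfloor T_J/e\rfloor\leq n$. By \eqref{eq:tau} and the end of Section~\ref{sec:slow}, $T$ is at least of the order claimed, and $u_{k,J}\leq\eta-k$ for $k\leq T$. We show that the threshold is triggered at all times $k\leq T$.

\emph{Late steps.} For $k_0\leq k\leq T$, Proposition~\ref{prop:error}(iii) gives $F_k\geq1$. Let $m_k$ be the average of $\log(F_t/F_k)$ over $1\leq t<k$, and let $a_k=2\log(k/k_0)\leq L-2$. We claim that $m_k\geq a_k$ in this range. This is clear at $k_0$, and
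\[
m_{k+1}=(1-1/k)m_k+\log(F_k/F_{k+1}),\qquad a_{k+1}\leq a_k+2/k .
\]
If $m_k\geq a_k+2$, the first term alone exceeds $a_{k+1}$. If $a_k\leq m_k<a_k+2$, Lemma~\ref{lem:progress} gives $m_{k+1}\geq a_k+(L-a_k)/k\geq a_{k+1}$. The claim follows.

Let $t<k$. Subtracting $u_{t,0}$ from $x_t$ on the groups $0,\ldots,J$ does not change its fixed-point image $x_{t+1}$. Descent from this shifted point, followed by \eqref{eq:gt} at $x^{\ast}$, gives
\[
F_{t+1}\leq\sum_{i=1}^Jn_iv(u_{t,i}-u_{t,0})\leq Jk\Delta\max_{i\geq1}n_i\delta_{t,i}^2,
\]
where we used $v(s)\leq\min(s^2,|s|)$ for $s\leq1/2$. By \eqref{eq:feed}, $d_{t,j}\geq F_{t+1}/(n_jPJ\Delta k^3)$. Sum the logarithms over $t<k$ and use $(k-1)m_k\geq k(a_k-1)$. With $P_1=e^2PJ\Delta k_0^2$, the result is
\[
\sum_{t<k}\ell_{t,j}\geq k+k\log\{F_k/(n_jkP_1)\}\qquad(1\leq j\leq J).
\]
Let $j\geq1$ be the smallest index with $n_j\leq F_k/(kP_1)$, or $j=J$ if there is none. In both cases $u_{k,j}\leq\eta-k\leq-k/2$. Also $n_j\geq F_k/(2kP_1)$, by the choice of $j$ or, if $j=1$, because $F_k\leq n\Delta\leq8M\Delta n_1$. Proposition~\ref{prop:error}(i) gives $n_jd_{k,j}k^2/4\leq9\Delta^2F_k$, so $d_{k,j}\leq72\Delta^2P_1/k$. Thus
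\[
\min_j\ell_{k,j}\leq-703\quad\text{for }k_1\leq k\leq T,\qquad k_1=\lceil72e^{703}\Delta^2P_1\rceil=(\log n)^{O(1)}.
\]

\emph{Early steps.} Let $\omega=k_1^2$. The second block has order three and prescribed elements $A_{12}=\omega$ and $A_{13}=A_{23}=2^{-1/2}$. The iteration \eqref{eq:fp} treats the two blocks separately. On the second, its iterates have the form $(a,a,b)'$. With $g=a+\omega-b$,
\[
\frac{d_1}{d_3}=\frac{(e^B)_{11}+e^{-2\omega}}{2(e^B)_{22}},\qquad B=\begin{pmatrix}0&1\\1&-g\end{pmatrix},
\]
and a step replaces $g$ by $g-\log(d_1/d_3)$. As $g\to\infty$, $(e^B)_{11}\to1$ and $g^2(e^B)_{22}\to1$. For large $n$ we therefore have $\omega\leq d_1/d_3\leq\omega^2$ whenever $\omega/2\leq g\leq\omega$. Since $g$ starts at $\omega$, it stays in this interval for $k\leq\omega/(4\log\omega)$, in particular for $k\leq k_1$. After the first step the trace is at most three, so $\ell_3\leq\log(3/\omega)\leq-703$ for $1\leq k\leq k_1$.

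\emph{Normalization and conditioning.} Group $0$ has $n_0>n/4$ and $d_{k,0}\geq e^{x_{k,0}}\geq e^{-2\eta}$. For large $n$ the full matrix therefore has $s(x_k)\geq-2$, and the threshold is triggered for $1\leq k\leq T$. It is also triggered at $k=0$, where a left-over coordinate has $\ell_i=0$ and $s(0)\geq\omega-\log(n+3)>700$. Finally, let $C_2$ be the solution on the second block. For that block, $3-\log\det C_2=f(x^{\ast})\leq f\{-(\omega+1)\one\}\leq3+3(\omega+1)$. Its eigenvalues are at most three, so the full matrix has $\log\cond(C)=O(\omega)$.
\end{proof}

\subsection{A trimmed iteration}

The slow phase can be prevented without knowledge of $\kappa$. At a point $x$, list the indices with $\ell_i>0$ in order of increasing $x_i$, and let $I$ be the longest initial segment of the list with $\sum_{i\in I}v(\ell_i)\leq V/2$. A trimmed step replaces $x_i$ by $x_i-\ell_i$ for $i\notin I$ and leaves the coordinates in $I$ unchanged.

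\begin{theorem}\label{thm:trim}
Let $\cond(C)\leq e^{\Delta}$ with $\Delta\geq4$, and let $0<\epsilon\leq1$. From zero, one fixed-point step followed by trimmed steps reaches $\|d-\one\|_{\infty}\leq\epsilon$ within $2+126\Delta\log(9n\Delta/\epsilon^2)$ iterations.
\end{theorem}

\begin{proof}
A trimmed step preserves $x\leq0$, and by \eqref{eq:gt} it lowers $F$ by at least $V/2$. An index with $\ell_i>0$ and $x_i<-6\Delta$ has $u_i<-5\Delta$, so $v(\ell_i)\leq d_i\leq9y_i/25$. These indices form an initial segment of the list, and by Proposition~\ref{prop:error}(i) they all belong to $I$. Hence a coordinate below $-6\Delta$ is never lowered. By \eqref{eq:cap}, every iterate then satisfies $u\geq x\geq-7\Delta\one$, and Proposition~\ref{prop:error}(ii) gives $F\leq63\Delta V$. Each trimmed step thus multiplies $F$ by at most $1-1/(126\Delta)$. Conclude with $F_1\leq n\Delta$ and Proposition~\ref{prop:error}(iii).
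\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} shows how far the global convergence result of \citet{AH26} can be strengthened in terms of $n$ and $\cond(C)$. Linear convergence with factor $1-1/(18\log\kappa)$ sets in after an initial phase whose worst-case length is $e^{\tau}$ up to logarithmic factors. A local factor below a fixed constant does not shorten this phase. In case (ii) of Corollary~\ref{cor:regimes}, the trimmed iteration needs a number of steps polynomial in $\log\kappa$, whereas GFT-FP can need $\kappa^{1/2-o(1)}$.

The lower bounds have three limitations. They take effect only in very large dimensions, so they are consistent with the experiments reported for $n\leq800$. They use the maximum norm, and the coordinates responsible are few enough to be overlooked by an averaged residual. Lastly, Theorem~\ref{thm:hybrid} concerns the rule that switches between the two kinds of step. Its proof applies with any fixed threshold in place of $-700$, but it gives no lower bound for Newton steps themselves, whose worst-case number without such a rule we do not determine.

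\end{document}
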